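# Highest Paths for $L_1$ Light Sources: Dimension-Free Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=\{p_1,\dots,p_n\}\subset R^d$, fix $\alpha>0$, and let $f(z)=\sum_i|z-p_i|_1^{-\alpha}$. Holley, Malitz, and Malitz proved that any two data points are joined by a highest path for $f$ in a rectilinear grid with up to $n^d$ vertices. The grid therefore determines the hierarchical clustering given by the level surfaces of $f$. We remove the dimension from the exponent. Highest paths between data points already lie in a subgraph spanned by at most $2^{(n-1)^2}$ weighted medians. If a factor $1-\varepsilon$ in altitude may be lost, then $2^{O(1/\varepsilon)}n$ grid points suffice as the corners of polygonal paths between all pairs of points of $R^d$. For small $\varepsilon$ and $n$ at least a suitable power of $1/\varepsilon$, this is optimal up to the constant in the exponent. For integer $\alpha$ and rational data, we approximate all merge levels of the clustering in deterministic time $2^{O(1/\varepsilon)}$ times a polynomial, and we show that the exact decision problem is PSPACE-complete, even for binary data.

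## 1. Introduction

### 1.1. Clustering by Level Surfaces

A hierarchical clustering of a data set is a nested family of partitions. One way to obtain such a family is to put a light source at every data point, and to group two points at level $t$ when a path joins them along which the total luminosity is at least $t$. The largest such $t$ is the *merge level* of the two points, and a path attaining it is a *highest path*.

Holley, Malitz, and Malitz [10] studied this construction when luminosity is a convex decreasing function of $L_1$ distance. Their main theorem places highest paths on the edges of the rectilinear grid induced by the data. For $n$ points in $R^d$ this grid has up to $n^d$ vertices and $O(dn^d)$ edges, and for binary data it may be the whole $d$-cube. They asked whether the binary problem can be solved in polynomial time.

We show that most of the grid is unnecessary in high dimension. In (2)–(4) below, luminosity at distance $y$ is $y^{-\alpha}$, and constants depend only on $\alpha>0$.

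1. For every attenuation function allowed in [10], highest paths between data points lie in a subgraph of the grid that links at most $\min\{(dn)^{n-1},2^{(n-1)^2}\}$ weighted medians (Theorem 3.1).

2. There is a set of $2^{O(1/\varepsilon)}n$ grid points such that any two points of $R^d$ are joined by a polygonal path that has its corners in this set and is within a factor $1-\varepsilon$ of being highest. Between data points, paths of the same quality lie in a subgraph with $2^{O(1/\varepsilon)}dn^2$ grid edges (Theorem 4.2).

3. For small $\varepsilon$ and $n\ge\varepsilon^{-C}$, some data sets require $2^{\Omega(1/\varepsilon)}n$ corners, even if these need not be grid points (Theorem 6.1). This lower bound uses endpoints outside the data set.

4. Let $\alpha$ be an integer. For rational data, all merge levels can be approximated within a factor $1-\varepsilon$ in time $2^{O(1/\varepsilon)}$ times a polynomial (Theorem 5.1). The exact decision problem for binary data is PSPACE-complete (Theorem 6.2), so Open Problem 1 of [10] has a negative answer unless P = PSPACE. Lowering the exponent $1/\varepsilon$ to $\varepsilon^{-\beta}$ with $0<\beta<1$ would solve 3-SAT with $M$ clauses in time $2^{M^{\beta+o(1)}}$ (Theorem 6.3).

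We know of no earlier improvement of the bounds of [10] for $L_1$ sources. The closest work concerns kernel density estimates in Euclidean space. Phillips, Wang, and Zheng [17] approximate their level set topology with additive error. Lee, Li, Musco, Phillips, and Tai [13] approximate the maximum of a Gaussian estimate in high dimension. Carlsson and Carlsson [2] use the Legendre transform to write Gaussian superlevel sets as unions of balls. Our tangent functions play the part of their balls, and both are instances of the duality of Toland [19], which Zhang [20] has shown to preserve the homotopy type of sublevel sets. Theorem 3.1 is a polyhedral version of this principle for paths. The role of weighted medians in location problems is classical; see Durier [6]. Other borrowed tools are credited where they are used.

Section 2 fixes notation and outlines the method. Section 3 treats highest paths and Section 4 nearly highest paths. Section 5 gives the algorithm. Section 6 constructs the examples behind the lower bounds, and Section 7 lists some open problems.

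## 2. Method Description

Write $|\cdot|$ for the $L_1$ norm and $\|\cdot\|$ for a Euclidean or Hilbert norm. Let $A=\{p_1,\dots,p_n\}$ consist of $n\ge2$ distinct points of $R^d$, and put $r_i(z)=|z-p_i|$. An *attenuation function* is a convex decreasing function $h$ on $(0,\infty)$ with $h(0+)=\infty$. The *combined luminosity* is $f(z)=\sum_i h(r_i(z))$, with $f=\infty$ on $A$.

The *altitude* of a path is the minimum of $f$ along it. For $x\ne y$, the merge level $\mu(x,y)$ is the supremum of the altitudes of paths from $x$ to $y$. The merge levels of the data points define the clustering $HC(A;1,h)$.

The grid $G(A)$ has vertex set $\prod_j\{p_1^j,\dots,p_n^j\}$, and its cells fill the smallest axis-parallel box containing $A$. To *clip* a point to a box is to replace each coordinate by the nearest value allowed in the box. Clipping to a box containing $A$ increases no $r_i$. The two results of [10] that concern us are these.

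**(H1)** [10, Theorem 3.2] For a continuous convex function on a convex polytope of dimension at least 2, any two vertices are joined by a path of edges that is a highest path within the polytope.

**(H2)** [10, Theorem 3.4] Any two data points are joined by a path of edges of $G(A)$ that is a highest path in $R^d$.

The proof of (H2) uses the convexity of $f$ on each cell. We use a global property instead. For a weight vector $\lambda\ge0$, define the *cost*
$$\ell_\lambda(z)=\sum_i\lambda_i r_i(z).$$
It is a sum of convex functions of single coordinates, and it is affine on each cell. If each term $h(r_i)$ is replaced by a supporting line of $h$, the result is a function $c-\ell_\lambda\le f$ that is concave on all of $R^d$. Moreover $f$ is the upper envelope of these functions.

In Section 3 we replace a path by a path of weight vectors and follow the minimizers of the cost. In Section 4 we approximate $f$ by the envelope of a few functions with convex superlevel sets, inside which paths can be straightened.

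## 3. Weighted Medians and Highest Paths

A *gap* is an interval between consecutive values of one coordinate of the data. It defines a *split* $\{S,S^c\}$ of $\{1,\dots,n\}$, where $S$ indexes the points on its lower side. On the gap, the corresponding summand of $\ell_\lambda$ has slope $\lambda(S)-\lambda(S^c)$, where $\lambda(S)=\sum_{i\in S}\lambda_i$. The number $\sigma$ of distinct splits satisfies
$$\sigma\le\min\{d(n-1),\,2^{n-1}-1\}.$$

The $\sigma$ hyperplanes $\lambda(S)=\lambda(S^c)$ cut $(0,\infty)^n$ into open *chambers*. For $\lambda$ in a chamber no slope vanishes. Hence $\ell_\lambda$ has a unique minimizer, the coordinatewise weighted median. It is a grid point that depends only on the chamber, and we call it a *node*. Each $p_i$ is a node, as we see by taking $\lambda_i$ larger than the sum of the other weights.

Suppose two chambers are separated by exactly one hyperplane. Each coordinate has at most one gap with the corresponding split. The two nodes occupy opposite ends of these gaps and agree in the other coordinates, so they are opposite corners of a face of the grid. When $\lambda$ lies on the wall between the chambers and on no other hyperplane, this face is the set of minimizers of $\ell_\lambda$. Join the two nodes by a *link*, that is, a path of at most $d$ grid edges in the face. Let $M(A)\subseteq G(A)$ be the union of the links. It does not depend on $h$.

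**Theorem 3.1.** *For every attenuation function, any two distinct nodes, and in particular any two data points, are joined in $M(A)$ by a highest path of $R^d$. There are at most*
$$(\sigma+1)^{n-1}\le\min\{(dn)^{n-1},\,2^{(n-1)^2}\}$$
*nodes, and each is an end of at most $\sigma$ links.*

*Proof.* In the $(n-1)$-dimensional space $\sum_i\lambda_i=1$, the hyperplanes form at most $\sum_{k\le n-1}\binom\sigma k\le(\sigma+1)^{n-1}$ regions. A node determines the signs of all slopes and hence its chamber. The counts follow.

Call $g=c-\ell_\lambda$ a *minorant* if $\lambda\ge0$ and $g\le f$. Convex combinations of minorants are minorants, and so is the result of increasing the weights of a minorant. Whenever $t<f(z)$, some minorant has $g(z)>t$. Indeed, take the supporting line of $h$ at $r_i(z)$ for each $i$, using a sufficiently small positive argument if $r_i(z)=0$.

Suppose nodes $u$ and $v$ are joined by a path of altitude greater than $t$. The open sets $\{g>t\}$ cover the path. By compactness there are points $u=z_0,z_1,\dots,z_k=v$ and minorants $g_1,\dots,g_k$ such that $g_j>t$ at $z_{j-1}$ and at $z_j$. Choose $\nu$ in the chamber of $u$, and put
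$$g_0=g_1-K(\ell_\nu-\ell_\nu(u)).$$
This is a minorant with $g_0(u)>t$. For large $K$ its weight vector lies in the chamber of $u$. Define $g_{k+1}$ from $g_k$ and $v$ in the same way. Now $g_j$ and $g_{j+1}$ both exceed $t$ at $z_j$, for $0\le j\le k$.

Increase all the weights by small generic amounts. The strict inequalities and the two end chambers are preserved. All weight vectors now lie in chambers, and the segment between consecutive ones crosses the hyperplanes one at a time.

Let $g=c-\ell_\lambda$ be a convex combination of $g_j$ and $g_{j+1}$. Every minimizer $z$ of $\ell_\lambda$ satisfies
$$f(z)\ge g(z)\ge g(z_j)>t.$$
As $\lambda$ runs through the successive segments, these minimizers include a chain of nodes and links from $u$ to $v$. So $M(A)$ contains a path of altitude greater than $t$. This holds for every $t<\mu(u,v)$, and $M(A)$ has finitely many simple paths, so one of them is highest. $\square$

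The neighbors of a node can be found with $\sigma$ linear programs. The spanning tree algorithm of [10] may therefore be run on $M(A)$, which has at most $2^{n^2}d$ edges.

*Remark 3.1.* Section 7 of [10] suggests lowering the dimension by an isometric embedding of $A$. This does not give a result like Theorem 3.1, because merge levels are not isometric invariants. Take $h(y)=1/y$. For the four unit vectors of $R^4$, paths through the origin have altitude $\min_{0<y\le1}(1/y+3/(2-y))=2+\sqrt3$. For the isometric set $\{000,011,101,110\}$, every grid neighbor of a data point has $f=10/3$, so the merge levels are at most $10/3$.

## 4. Ellipsoids, Scales, and Nearly Highest Paths

From now on $h(y)=y^{-\alpha}$ with $\alpha>0$ fixed, and $0<\varepsilon<1$. For $\rho\in(0,\infty)^n$ and $p\in A$, define the *tangent* and *radial* functions
$$g_\rho(z)=\sum_i\big[h(\rho_i)+h'(\rho_i)(r_i(z)-\rho_i)\big],\qquad g_p(z)=\sum_i h(|z-p|+|p-p_i|).$$
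They are at most $f$, by convexity and by the triangle inequality respectively. Each is a decreasing function of a cost $\ell_\lambda$, so its superlevel sets are closed and convex.

We first record an explicit form of a classical covering estimate.

**Lemma 4.1.** *Let $\Gamma$ be a positive semidefinite matrix of trace at most 4, and let $E$ be the image of the Euclidean unit ball under $\Gamma^{1/2}$. For every integer $K\ge1$, the set $E$ is covered by at most $8^K$ balls of radius $3/\sqrt K$.*

*Proof.* Use coordinates along the principal axes, with semiaxes $s_1\ge s_2\ge\cdots$, so that $\sum s_j^2\le4$. For $x\in E$, the Cauchy–Schwarz inequality gives $\sum|x_j|\le2$. Also $\sum_{j>K}x_j^2\le s_{K+1}^2\le4/K$. Set the coordinates beyond the $K$th to zero, and round the others toward zero to multiples of $2/K$. The squared error is at most $8/K$. The result is $2/K$ times a vector of $Z^K$ of $L_1$ norm at most $K$, and there are at most $2^K\binom{2K}K\le8^K$ such vectors. $\square$

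For $p\in A$ and $s>0$, let
$$Z(p,s)=\{z:\ |z-p|\le3s,\ \ r_i(z)\ge s\text{ for all }i\}.$$
The next proof combines two known ideas. The square root of the $L_1$ metric embeds in Hilbert space (see [3]), and a net of mesh $\sqrt\varepsilon$ gives tangent approximations with error $\varepsilon$, as in Dudley's approximation of convex bodies [5].

**Lemma 4.2.** *There are $2^{O(1/\varepsilon)}$ tangent functions whose maximum is at least $(1-\varepsilon)f$ on $Z(p,s)$.*

*Proof.* Put
$$D_i=|p-p_i|,\qquad a_i=3s+D_i,\qquad W=\sum_i a_i^{-\alpha},\qquad \omega_i=a_i^{-\alpha-2}/W.$$
Let $z\in Z(p,s)$. Then $r_i(z)\le a_i\le6s+r_i(z)\le7r_i(z)$. In particular $W\le f(z)$. If $\rho$ lies in the box $\prod_i[a_i/7,a_i]$, Taylor's theorem gives
$$f(z)-g_\rho(z)\le c\,f(z)\sum_i\omega_i(r_i(z)-\rho_i)^2,\qquad c=\tfrac12\alpha(\alpha+1)7^{\alpha+2}.\tag{1}$$

Consider $L_2$ of the disjoint union of $d$ lines. Let $\varphi(z)$ be the function that on the $j$th line is the indicator of the interval between $p^j$ and $z^j$. Then $\varphi(p)=0$ and $\|\varphi(z)-\varphi(z')\|^2=|z-z'|$. In $L_2\oplus R$ define
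$$\psi(z)=\Big(\frac{\varphi(z)}{\sqrt{3s}},\ \frac{|z-p|}{3s}\Big),\qquad b_i=\big(-2\sqrt{3s}\,\varphi(p_i),\ 3s\big).$$
We have $\|\psi(z)\|^2\le2$ and $\langle\psi(z),b_i\rangle=r_i(z)-D_i$. Hence the vector
$$X(z)=\big(\sqrt{\omega_i}\,(r_i(z)-D_i)\big)_{i=1}^n$$
lies in the image of the unit ball under the linear map $\psi\mapsto(\sqrt{2\omega_i}\langle\psi,b_i\rangle)_i$. This image is the ellipsoid $E$ associated with the Gram matrix
$$\Gamma_{ik}=2\sqrt{\omega_i\omega_k}\,\langle b_i,b_k\rangle=2\sqrt{\omega_i\omega_k}\,\big(6s(D_i+D_k-|p_i-p_k|)+9s^2\big).\tag{2}$$
Its trace is $2\sum_i\omega_i(12sD_i+9s^2)\le4\sum_i\omega_ia_i^2=4$.

Apply Lemma 4.1 with $K=\lceil16c/\varepsilon\rceil$. For each center $\xi$, let $\rho$ be the vector $(D_i+\xi_i/\sqrt{\omega_i})_i$ clipped to the box. Clipping does not increase any $|r_i(z)-\rho_i|$. So if $\|X(z)-\xi\|\le4/\sqrt K$, the right side of (1) is at most $16cf(z)/K\le\varepsilon f(z)$. $\square$

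It remains to show that few regions $Z(p,s)$ are needed. We use the greedy ordering of Gonzalez [7] and a counting argument of the kind used for net-trees [8].

**Theorem 4.1.** *There is a family $\mathcal G$ of $2^{O(1/\varepsilon)}n$ functions, consisting of the $n$ radial functions and some tangent functions, such that*
$$(1-\varepsilon)f\le\max_{g\in\mathcal G}g\le f\quad\text{throughout }R^d.$$

*Proof.* Order $A$ so that each $p_k$ is a point farthest from the set of its predecessors. Let $R_k$ be that distance, with $R_1=\infty$. The $R_k$ are nonincreasing. The points of $A_s=\{p_k:R_k>s\}$ are more than $s$ apart, and every data point is within $s$ of $A_s$.

Let $\eta=\min\{1/6,\varepsilon/(12\alpha)\}$. Call $(p,s)$ *active* if $s$ is an integer power of 2, $p\in A_s$, and some data point has distance from $p$ in $[2\eta s,s/\eta]$. Let $\mathcal G$ consist of the radial functions and the functions given by Lemma 4.2 for all active pairs.

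To count the active pairs, fix $s$ and put $B_s=A_{\eta s}\setminus A_{4s/\eta}$. An active $p$ outside $A_{4s/\eta}$ belongs to $B_s$. For an active $p$ in $A_{4s/\eta}$, take a data point at distance in $[2\eta s,s/\eta]$ from $p$, and a point $p'\in A_{\eta s}$ within $\eta s$ of it. Then $0<|p-p'|\le2s/\eta$. Since the points of $A_{4s/\eta}$ are more than $4s/\eta$ apart, $p'$ lies in $B_s$, and different $p$ give different $p'$. So there are at most $2|B_s|$ active pairs at scale $s$. Each data point lies in $B_s$ for at most $1+\log_2(4/\eta^2)$ powers of two $s$. Hence there are $O(n\log(2/\varepsilon))$ active pairs, and $\mathcal G$ has the stated size.

On $A$ both $f$ and the envelope are infinite. Let $z\notin A$, and choose a power of two $s$ with $s\le\min_ir_i(z)<2s$. Some $p\in A_s$ has $z\in Z(p,s)$. If $(p,s)$ is active, we are done.

Otherwise put $u=|z-p|\le 3s$ and $D_i=|p-p_i|$. The triangle inequality gives
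$$u+D_i\le r_i(z)+2\min\{u,D_i\}.$$
For each $i$ there are two cases. If $D_i<2\eta s$, then $2D_i\le4\eta r_i(z)$. If $D_i>s/\eta$, then $r_i(z)\ge s/(2\eta)$, so $2u\le12\eta r_i(z)$. Consequently
$$g_p(z)\ge(1+12\eta)^{-\alpha}f(z)\ge(1-\varepsilon)f(z).\qquad\square$$

Call a path from $x$ to $y$ *$\varepsilon$-highest* if its altitude is at least $(1-\varepsilon)\mu(x,y)$. Call $V\subset R^d$ an *$\varepsilon$-skeleton* for $A$ if any two distinct points of $R^d$ are joined by an $\varepsilon$-highest polygonal path all of whose intermediate corners lie in $V$.

**Theorem 4.2.** *For each $\alpha>0$ there is a constant $C$ such that, for all $d$, all $n$-point sets $A\subset R^d$, and all $0<\varepsilon<1$:*

*(a) $A$ has an $\varepsilon$-skeleton consisting of at most $2^{C/\varepsilon}n$ vertices of $G(A)$;*

*(b) some subgraph of $G(A)$ with at most $2^{C/\varepsilon}dn^2$ edges contains an $\varepsilon$-highest path between every two data points.*

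*Proof.* Take $\mathcal G$ from Theorem 4.1. For distinct $g,g'\in\mathcal G$, with costs $\ell,\ell'$, let
$$w=w(g,g')=\max_z\min\{g(z),g'(z)\}.$$
By clipping and compactness, the maximum is attained at a point $z$ of some cell $B$. Both costs are affine on $B$. Minimize $\ell'$ over the polytope $B\cap\{\ell\le\ell(z)\}$. An optimal vertex $z'$ lies on an edge of $B$, and $g(z'),g'(z')\ge w$.

Choose ends $v,v'$ of this edge, possibly equal, with $\ell(v)\le\ell(z')$ and $\ell'(v')\le\ell'(z')$. Then $g\ge w$ on $[v,z']$ and $g'\ge w$ on $[z',v']$. Thus
$$g(v)\ge w,\qquad g'(v')\ge w,\qquad f\ge w\ \text{ on }[v,v'].\tag{3}$$
Call $[v,v']$ the *bridge* from $g$ to $g'$.

Let $\mathcal T$ be a maximum-weight spanning tree of the complete graph on $\mathcal G$ with weights $w$. Recall that the path in $\mathcal T$ between two vertices maximizes the least edge weight among all paths between them. Let $V$ be the set of ends of the bridges of $\mathcal T$. Then $|V|\le2|\mathcal G|$.

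(a) Let $0<t<\mu(x,y)$ and $t'=(1-\varepsilon)t$. The finitely many closed convex sets $C_g=\{g\ge t'\}$ cover some path from $x$ to $y$. Take any $g,g'$ with $x\in C_g$ and $y\in C_{g'}$. Since the path is connected, a chain of successively intersecting sets leads from $C_g$ to $C_{g'}$. So every edge of the path $g=g_0,g_1,\dots,g_k=g'$ in $\mathcal T$ has weight at least $t'$.

Let $[v_j,v_j']$ be the bridge from $g_{j-1}$ to $g_j$, and consider the polygon
$$x,\ v_1,\ v_1',\ \dots,\ v_k,\ v_k',\ y.$$
By (3), each of its segments is either a bridge on which $f\ge t'$ or has both ends in one of the convex sets $C_{g_j}$. Its altitude is therefore at least $t'$. Only finitely many polygons arise for given $x$ and $y$, so we may let $t$ increase to $\mu(x,y)$.

(b) For each $g\in\mathcal G$, fix a grid point $o_g$ minimizing its cost. For $g=g_p$ this point is $p$. From any grid point we can walk to $o_g$ by moving one coordinate at a time monotonically to its final value. The walk has at most $d(n-1)$ edges. The cost does not increase along it, since the cost is a sum of convex functions of single coordinates.

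For each edge $gg'$ of $\mathcal T$, take its bridge $[v,v']$ together with the walks from $v$ to $o_g$ and from $v'$ to $o_{g'}$. This joins $o_g$ to $o_{g'}$ at altitude at least $w(g,g')$. The union of these paths has at most $2dn|\mathcal G|$ edges. For data points $x$ and $y$, apply the argument of (a) with $g=g_x$ and $g'=g_y$. $\square$

## 5. Algorithm to Approximate $HC(A;1,h)$

**Theorem 5.1.** *Fix a positive integer $\alpha$. Given rational data of total bit length $L$ and an integer $1/\varepsilon\ge2$, a deterministic algorithm computes in time $2^{O(1/\varepsilon)}L^{O(1)}$ a hierarchical clustering of $A$ whose merge levels $\tilde\mu$ satisfy*
$$(1-\varepsilon)\mu(p,p')\le\tilde\mu(p,p')\le\mu(p,p')\quad\text{for all distinct }p,p'\in A.$$

*Proof.* First construct $\mathcal G$. The greedy order and the active pairs are computed directly, and the matrices (2) are explicit. Square roots and principal axes are needed only approximately. The support function of $E$ is $u\mapsto(u^T\Gamma u)^{1/2}$, so replacing $\Gamma$ by a positive semidefinite matrix within $\delta$ in operator norm moves $E$ by at most $\sqrt\delta$. Lemma 4.1 gives radius $3/\sqrt K$, whereas Lemma 4.2 needs only $4/\sqrt K$. An approximate diagonalization with inverse polynomial error therefore suffices, and Jacobi's method supplies one in polynomial time. We obtain rational vectors $\rho$ of polynomial length.

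Let $D_-$ and $D_+$ be the least and greatest distances between distinct data points. Every merge level of data points lies in $[D_+^{-\alpha},\,n(D_-/2)^{-\alpha}]$. The lower bound comes from the straight segment. The upper bound holds because a path from $p$ to $p'$ crosses the sphere of radius $D_-/2$ about $p$. As thresholds $t$, use the $O(L/\varepsilon)$ integer powers of $1-\varepsilon$ in
$$[(1-\varepsilon)^2D_+^{-\alpha},\ n(D_-/2)^{-\alpha}].$$

For tangent $g$, put $C_g(t)=\{g\ge t\}$. For $g=g_p$, let $C_g(t)$ be the closed ball about $p$ whose radius is the least integer power $u$ of $1+\varepsilon/\alpha$ with $\sum_ih(u+|p-p_i|)\le t$. This radius is found by a search between $t^{-1/\alpha}$ and $2(n/t)^{1/\alpha}$. Since $(1+\varepsilon/\alpha)^{-\alpha}\ge1-\varepsilon$, in both cases
$$\{g\ge t\}\subseteq C_g(t)\subseteq\{f\ge(1-\varepsilon)t\}.$$

Each $C_g(t)$ has the form $\{\ell_\lambda\le c\}$ with rational coefficients, so one linear program decides whether two of these sets meet. Compute their intersection graph. Group $p$ with $p'$ at level $(1-\varepsilon)t$ when $g_p$ and $g_{p'}$ lie in the same component. The sets grow as $t$ decreases, so the partitions are nested.

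If $p$ and $p'$ are grouped, then $\mu(p,p')\ge(1-\varepsilon)t$. Conversely, if $t\le(1-\varepsilon)\mu(p,p')$, the sets cover a highest path by Theorem 4.1, and the points are grouped. Some such threshold exceeds $(1-\varepsilon)^2\mu(p,p')$. Thus $(1-\varepsilon)^3\mu\le\tilde\mu\le\mu$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the required accuracy. The number of linear programs is $O(|\mathcal G|^2L/\varepsilon)$. $\square$

## 6. Limits on Efficiency and Some Examples

All three lower bounds rest on one construction, in which the luminosity of a binary data set imitates a prescribed quadratic function. Put $I=[-1,1]$. We work with data in $\{\pm1\}^d$. Passing to $\{0,1\}^d$ only multiplies $f$ by $2^\alpha$.

Let $Q$ be a multilinear polynomial of degree at most 2 in $m$ variables, with integer coefficients. Say that $Q$ has *load* at most $\Delta$, a positive integer, if for each variable the coefficients of the monomials containing it have total absolute value at most $\Delta$. Put
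$$\theta=\frac1{4\Delta},\qquad q(x)=\|x\|^2-\theta Q(x).$$
The Hessian of $q$ is diagonally dominant, so $q$ is convex. Its partial derivatives are at most 3 in absolute value on $I^m$.

**Lemma 6.1.** *Fix $\alpha$ and $\Delta$. There is $c_0>0$ such that the following holds for all large $m$. Given $Q$ of load at most $\Delta$ and distinct vertices $a,a'$ of $I^m$, there are*

- *a set $A\subset\{\pm1\}^d$ with $|A|,d\le m^{O(1)}$,*
- *an affine map $\iota:I^m\to I^d$ with $\iota(a),\iota(a')\in A$,*
- *a continuous map $\pi:R^d\to I^m$ with $\pi(\iota(x))=x$, and*
- *a function $T(t)=\kappa\big(1+c_0(t-q(0))/m^2\big)$ with $\kappa>0$,*

*with these properties:*

*(a) $f(\iota(x))\ge T(q(x)-\theta)$ for all $x\in I^m$.*

*(b) If a path joins the images under $\iota$ of two distinct vertices and has altitude at least $T(t)$, then $q(\pi(z))\ge t-\theta$ at each of its points $z$.*

*For integer $\alpha$, the numbers $\kappa$ and $c_0$ are rational and the construction takes polynomial time.*

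*Proof.* *Step 1: a distribution of sign vectors.* Let $Q_1$ and $Q_2$ be the linear and quadratic parts of $Q$. Write $-Q_1$ as a sum of at most $\Delta m$ terms $\pm x_i$. Write $-Q_2$ as a sum of terms $\pm x_ix_j$ with $i<j$, forming a multigraph of degree at most $\Delta$. Divide these terms greedily into $2\Delta$ matchings, some possibly empty.

Let $\xi\in\{\pm1\}^m$ have unbiased, 4-wise independent coordinates. An explicit uniform sample space of polynomial size is given in [1]. Let $k$ be a large integer constant, and let $\nu$ be $(\alpha+1)\theta/(2km)$ rounded down to a multiple of $m^{-3}$. Form $y$ from $\xi$ by one of the following operations, chosen independently of $\xi$.

- For each matching, with probability $\theta/2$: replace $\xi_j$ by $\pm\xi_i$ for all its terms $\pm x_ix_j$.
- For each linear term $\pm x_i$, with probability $\nu$: replace $\xi_i$ by $\pm1$.
- With the remaining probability: change nothing.

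The first two kinds have total probability at most $1/4+(\alpha+1)/(8k)<1$. For $x\in I^m$, the variable $X=\langle x,y\rangle$ satisfies
$$\mathbb EX=-\nu Q_1(x),\qquad \mathbb EX^2=\|x\|^2-\theta Q_2(x),\qquad |\mathbb EX^3|\le3m,\qquad \mathbb EX^4\le12m^2.$$
To check the last two bounds, condition on the operation. For the first and third kinds, $X$ is a linear form in $\xi$ whose squared coefficients sum to at most $2m$. Its third moment vanishes and its fourth is at most $3(2m)^2$. For the second kind, the second and fourth moments are those of $\langle x,\xi\rangle$, and the third is $\pm x_i(3\|x\|^2-2x_i^2)$.

Put $c_0=\alpha(\alpha+1)/(2k^2)$, $\gamma=c_0/m^2$, and
$$F(x)=\mathbb E\,\big(1-X/(km)\big)^{-\alpha}.$$
Since $|X/(km)|\le1/2$, we may expand to third order with a fourth-order remainder. This gives
$$F(x)=1+\gamma(q(x)-q(0))+O(k^{-3}m^{-2})+O(m^{-3}),$$
where the constants depend only on $\alpha$ and $\Delta$, and the last term comes from rounding $\nu$. Taking $k$ and then $m$ large, we have
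$$|F(x)-1-\gamma(q(x)-q(0))|\le\gamma\theta/3\quad\text{on }I^m.\tag{4}$$
All the probabilities have a common denominator of polynomial size. So $y$ is uniform on a list $y_1,\dots,y_J$, with repetitions allowed. By repeating the list we arrange that $m^{2\alpha+7}\le J\le m^{O(1)}$.

*Step 2: the data set.* Let $w$ be a power of two with $J<w\le2J$, and put $d=kmw$. Divide the first $mw$ coordinates into $m$ blocks of length $w$, and call the remaining coordinates the *tail*. Repeating rows of a Hadamard matrix of order $w$ gives pairwise orthogonal sign vectors $u_0,\dots,u_J$ on the tail. For $x\in I^m$, let $\bar x$ have the value $x_i$ throughout block $i$. Define
$$\iota(x)=(\bar x,u_0),\qquad A=\{(\bar y_l,\pm u_l):1\le l\le J\}\cup\{\iota(a),\iota(a')\},\qquad \kappa=2Jd^{-\alpha}.$$
To obtain $\pi(z)$, clip $z$ to $I^d$ and take its block averages.

Let $z\in I^d$ have tail $\zeta$, and put $x=\pi(z)$. The distance from $z$ to a vertex $p$ of $I^d$ is $d-\langle z,p\rangle$. So its distances to $(\bar y_l,\pm u_l)$ are $d(b_l\mp e_l)$, where
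$$b_l=1-\langle x,y_l\rangle/(km),\qquad e_l=\langle\zeta,u_l\rangle/d.$$
Bessel's inequality gives $\sum_le_l^2\le1$. Convexity gives $h(b_l-e_l)+h(b_l+e_l)\ge2h(b_l)$. Hence $f(z)\ge\kappa F(x)$, and (a) follows from (4).

Suppose now that $z$ is at distance at least $d/m^2$ from $A$. Then
$$h(b_l-e_l)+h(b_l+e_l)\le2h(b_l)+\alpha(\alpha+1)m^{2\alpha+4}e_l^2.$$
The two extra data points contribute at most $m^{2\alpha}/J$ to $f(z)/\kappa$. Thus $f(z)/\kappa\le F(x)+O(m^{-3})$, and for large $m$,
$$f(z)\le T\big(q(\pi(z))+2\theta/3\big).\tag{5}$$

*Step 3: proof of (b).* Clip the path to $I^d$. This preserves its ends and its image under $\pi$, and it does not lower the altitude. Distinct data points are at least $2w=2d/(km)$ apart, and so are the ends of the path. For $m>k$, the closed balls of radius $d/m^2$ about the data points are therefore disjoint, and none contains the whole path.

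At a point of the path outside the open balls, (5) gives $q(\pi(z))\ge t-2\theta/3$. If $z$ is inside a ball, the path also contains a point $z'$ on the boundary of that ball. Then $|\pi(z)-\pi(z')|\le|z-z'|/w\le2k/m$. The two values of $q$ differ by at most $6k/m\le\theta/3$, which proves (b). $\square$

Call a formula in conjunctive normal form *$B$-bounded* if each clause has at most $B$ literals, on distinct variables, and each variable occurs in at most $B$ clauses. Clauses may be repeated and are counted with multiplicity. A *walk* changes an assignment one variable at a time. The *barrier* between two satisfying assignments is the least $U$ such that some walk between them never violates more than $U$ clauses at once.

**Lemma 6.2.** *Fix $\alpha$ and $B$. There is a rational $c_1>0$ such that the following holds for all large $N$. Let a $B$-bounded formula in $N$ variables be given, with two distinct satisfying assignments. Then there are a binary set $A$ with $|A|,d\le N^{O(1)}$, a level $t_*>0$, and distinct points $z_s\in I^d$ indexed by the satisfying assignments $s$. The points of the two given assignments belong to $A$, and for $s\ne s'$ and $U\ge4$:*

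*(i) if the barrier between $s$ and $s'$ is 0, then $\mu(z_s,z_{s'})\ge t_*$;*

*(ii) if the barrier is at least $U$, then $\mu(z_s,z_{s'})\le(1-c_1U/N^2)t_*$;*

*(iii) if $s$ and $s'$ differ in at least $U$ variables, the segment $[z_s,z_{s'}]$ has altitude at most $(1-c_1U/N^2)t_*$.*

*For integer $\alpha$, the level $t_*$ is rational, and $A$, $t_*$, and the two points can be computed in polynomial time.*

*Proof.* Regard literals as 0–1 valued. Introduce a 0–1 *pointer* $y_{C,l}$ for each literal $l$ of each clause $C$, and put
$$P=\sum_C\Big[\Big(1-\sum_{l\in C}y_{C,l}\Big)^2+\sum_{l\in C}y_{C,l}(1-l)\Big].$$
Each bracket is a nonnegative integer. It vanishes exactly when the clause has a single pointer switched on and that pointer's literal is true. So $P$ is at least the number of violated clauses.

There are $m$ variables in all, with $N\le m\le(B+1)N$. Let $Q$ be the multilinear polynomial representing $4P$ in $\pm1$ variables. It has integer coefficients, its load is at most some $\Delta=\Delta(B)$, and $Q\ge0$ on $I^m$. Extend each satisfying assignment $s$ to a vertex $a_s$ with $Q(a_s)=0$. Apply Lemma 6.1 to the vertices of the two given assignments, and put
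$$z_s=\iota(a_s),\qquad t_*=T(m-1-5\theta).$$
Since $Q$ vanishes at a vertex, $0\le Q(0)\le\Delta m$. Hence $\kappa\le t_*\le2\kappa$ for large $m$.

(i) Follow a walk through satisfying assignments. At each step, every clause has a literal that is true both before and after the step. Move the pointers to such literals one clause at a time, switching the old pointer off and then the new one on. Then make the step. At the end, move the pointers to their positions in $a_{s'}$. This gives an edge path in $I^m$ with $P\le1$ at its vertices. On its edges $Q\le4$ and $\|x\|^2\ge m-1$, so $q\ge m-1-4\theta$. Now apply Lemma 6.1(a).

(ii) Every edge path from $a_s$ to $a_{s'}$ has a vertex with $Q\ge4U$. At the midpoint of an adjacent edge of that path,
$$q\le m-1-2\theta U.\tag{6}$$
By (H1), every path in $I^m$ between these vertices has a point satisfying (6). By Lemma 6.1(b), every path from $z_s$ to $z_{s'}$ then has altitude at most
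$$T(m-1-2\theta U+\theta)=t_*-\frac{\kappa c_0\theta(2U-6)}{m^2}\le\Big(1-\frac{c_0\theta U}{4m^2}\Big)t_*.$$

(iii) At the midpoint of $[a_s,a_{s'}]$ we have $q\le m-U\le m-1-2\theta U$. So (6) holds there, and the same bound follows. $\square$

### 6.1. Example 1: Large Skeletons

**Theorem 6.1.** *For each $\alpha>0$ there are $c,C,\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$ and $n\ge\varepsilon^{-C}$, then some $n$-point set in dimension at most $\varepsilon^{-C}$ has no $\varepsilon$-skeleton with fewer than $2^{c/\varepsilon}n$ points.*

*Proof.* We use the following standard property of expander codes (see [18] and [11]). There are constants $B_0$ and $0<\delta<1$ such that, for every large even $N$, there is a system of $N/2$ homogeneous parity equations in $N$ bits with these properties. Each equation involves at most $B_0$ bits, each bit occurs in at most $B_0$ equations, and every word of weight $j\le\delta N$ violates at least $j$ equations.

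The system has at least $2^{N/2}$ solutions, and any two differ in more than $\delta N$ places. A walk from one solution to another passes through a word at distance $\lfloor\delta N\rfloor$ from the first, where it violates at least that many equations.

Write the equations as clauses, add $N$ unconstrained variables, and apply Lemma 6.2 to obtain a set $A_0$. For a solution $s$, let $x_s$ and $y_s$ be the points obtained by setting the new variables all to 0 and all to 1, respectively. Then $\mu(x_s,y_s)\ge t_*$. On the other hand, for a constant $c_2>0$, the segment $[x_s,y_s]$ and all paths from $x_s$ to $x_{s'}$ with $s'\ne s$ have altitude at most $(1-c_2/N)t_*$. Take the largest even $N$ with $c_2/N\ge2\varepsilon$. Then $n_0=|A_0|$ and $d$ are at most $\varepsilon^{-C}$.

Build $A$ from $\lfloor n/n_0\rfloor$ translates of $A_0$ and enough single points to make $n$ in all. Surround each piece by a ball so large that its luminosity on and outside the boundary is less than $\varepsilon t_*/(2n)$. Place the pieces so that the balls are disjoint. A path of altitude at least $(1-\varepsilon)t_*$ for $A$ then stays in one ball, and its altitude for the piece in that ball exceeds $(1-2\varepsilon)t_*$.

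Let $V$ be an $\varepsilon$-skeleton for $A$. For each translate and each $s$, it gives a polygon from $x_s$ to $y_s$ of altitude at least $(1-\varepsilon)t_*$. This polygon cannot be the straight segment, so it has a corner in $V$. Polygons in different translates are disjoint. So are polygons for $s\ne s'$ in the same translate, since otherwise they would join $x_s$ to $x_{s'}$ at too great an altitude. Hence
$$|V|\ge2^{N/2}\lfloor n/n_0\rfloor\ge2^{c/\varepsilon}n$$
for small $\varepsilon$. $\square$

### 6.2. Example 2: Exact Merge Levels

**Theorem 6.2.** *Fix a positive integer $\alpha$. Given $A\subset\{0,1\}^d$, distinct $u,v\in A$, and a rational $t$, it is PSPACE-complete to decide whether some path from $u$ to $v$ in the unit cube has altitude greater than $t$. Unless P = PSPACE, the running time in Theorem 5.1 cannot be made polynomial in $L$ and $1/\varepsilon$.*

*Proof.* By (H2), it suffices to consider paths of cube edges. On an edge, $f$ is a rational function of one variable with a description of polynomial size. Sturm sequences decide in polynomial time whether $f>t$ throughout the edge. We may guess a path one edge at a time, so Savitch's theorem gives membership in PSPACE.

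For hardness we use nondeterministic constraint logic [9]. An instance is a cubic graph in which the edge weights at each vertex are $2,2,2$ or $2,1,1$. An orientation is *legal* if every vertex has incoming weight at least 2. Hearn and Demaine proved that it is PSPACE-complete to decide whether two given legal orientations are connected by single edge reversals through legal orientations.

Take one variable for each edge. Let the literals $l_1,l_2,l_3$ say that the edges at a vertex point inward, with $l_1$ referring to an edge of weight 2. The first type of vertex gives the clause $l_1\vee l_2\vee l_3$. The second gives $l_1\vee l_2$ and $l_1\vee l_3$. Write every clause four times, and add unused variables if necessary to make $N$ large. The formula is 16-bounded. The barrier between the two orientations is 0 if they are connected and at least 4 otherwise.

By Lemma 6.2, the threshold $(1-c_1/N^2)t_*$ separates the two cases. By clipping, restricting paths to the cube makes no difference. The relative gap between the cases is $\Omega(N^{-2})$, which gives the last assertion. $\square$

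In particular, a bounded-error randomized polynomial-time algorithm for this decision problem would imply BPP = PSPACE. This bears on Open Problem 3 of [10].

### 6.3. Example 3: Approximate Merge Levels

The last example uses guard variables and expanders in a way familiar from the study of reconfiguration problems [12], [15].

**Theorem 6.3.** *Fix a positive integer $\alpha$ and $0<\beta<1$. Suppose the merge level of two points of a binary data set can be approximated within a factor $1-\varepsilon$ in time $2^{O(\varepsilon^{-\beta})}L^{O(1)}$. Then 3-SAT with $M$ clauses can be solved in time $2^{M^{\beta+o(1)}}$.*

*Proof.* Dinur's quasilinear PCP theorem [4], followed by the degree reduction of [16], transforms the input in polynomial time into an $O(1)$-bounded formula with clauses $C_1,\dots,C_N$ and $O(N)$ variables, where $N\le M(\log M)^{O(1)}$. If the input is satisfiable, so is this formula. Otherwise every assignment violates at least $\delta N$ clauses, for an absolute constant $\delta>0$. By adding unit clauses on new variables and decreasing $\delta$, we may assume that $N$ is a square.

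Take a bipartite multigraph of bounded degree with $N$ vertices on each side, in which any two sets of at least $\delta N/4$ vertices on opposite sides span at least $\delta'N$ edges, for a constant $\delta'>0$. The bipartite double cover of a fixed power of the Margulis expander has this property, by the expander mixing lemma [11]. Introduce variables $v_j,v_j'$, and form the clauses
$$C_j\vee v_j\vee v_j'\quad(1\le j\le N),\qquad \neg v_i\vee\neg v_j'\quad(ij\text{ an edge}).$$
Let $s$ set all $v_j$ to 1 and every other variable to 0. Let $s'$ set all $v_j'$ to 1 and every other variable to 0. Both assignments satisfy the new formula.

If $C_1,\dots,C_N$ are satisfiable, the barrier between $s$ and $s'$ is 0. We move the old variables to a satisfying assignment, switch off the $v_j$, switch on the $v_j'$, and restore the old variables.

Otherwise, consider any walk from $s$ to $s'$. At some moment $\sum v_j=\sum v_j'$. If the common value is at least $\delta N/4$, then at least $\delta'N$ edge clauses are violated. If it is smaller, at least $\delta N/2$ of the other clauses are violated. So the barrier is $\Omega(N)$.

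By Lemma 6.2, an approximation with $\varepsilon$ a small constant multiple of $1/N$ distinguishes the two cases. This takes time $2^{O(N^\beta)}N^{O(1)}$. $\square$

The conclusion of Theorem 6.3 would contradict the Satisfiability Hypothesis, a weakening of the exponential time hypothesis discussed in [14]. The exponential time hypothesis itself, whose refutation has recently been reported, is not used.

## 7. Open Problems

1. Theorem 6.1 concerns paths with arbitrary endpoints. Are $2^{\Omega(1/\varepsilon)}n$ corners still necessary if only pairs of data points must be joined?

2. What is the least worst-case size of an $\varepsilon$-skeleton for $L_q$ sources with $q>2$?

3. Can the number of nodes in Theorem 3.1 be reduced to $2^{O(n\log n)}$ if the subgraph is allowed to depend on $h$?
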